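# On the Le Cam distance between multivariate hypergeometric experiments with different sample sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much information is contained in $m$ further draws without replacement, after $n$ draws from a population of $N$ objects in $d$ categories. With replacement, it is known that about $n/\sqrt d$ further draws can be fabricated without detection. We show that finite populations behave differently. We find the exact order of the Le Cam distance between the two hypergeometric experiments outside a narrow range of parameters. At a fixed sampling fraction it is $\min\{1,m\sqrt{d\log d}/n\}$. When $n$ and $d$ are powers of $N$, the number of draws that can be fabricated may be polynomially smaller than $n/\sqrt d$, and its exponent has infinitely many linear pieces. One further draw is asymptotically uninformative if and only if $d=o(\min\{n^2,N-n\})$. When $n$, $d$ and $N$ are proportional, the distance for one further draw has a positive limit, which we identify.

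*Keywords:* multivariate hypergeometric distribution, sampling without replacement, Le Cam distance, deficiency, additional observations, sample amplification

*2020 MSC:* Primary 62B15; Secondary 62D05, 62E17, 60C05

## 1. Introduction

Let $N\ge2$ and $d\ge3$. A population of $N$ objects is divided into $d$ categories, and its composition is an unknown element of
$$\Theta=\{K\in\mathbb N_0^d:K_1+\dots+K_d=N\}.$$
The vector $X_n$ of category counts after $n$ draws without replacement has the multivariate hypergeometric law
$$P_{n,K}(x)=\binom Nn^{-1}\prod_{i=1}^d\binom{K_i}{x_i},\qquad x\in\mathbb N_0^d,\quad x_1+\dots+x_d=n.$$
Write $\mathscr P_n=\{P_{n,K}\}_{K\in\Theta}$. Ouimet (2021) compared this experiment with a normal one, assuming that the categories have comparable sizes and that $N$ is at least of order $n^3/d^2$. In that paper $K=N\boldsymbol p$, and the number of categories is denoted by $d+1$.

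Here we compare the hypergeometric experiments with one another, on all of $\Theta$. Let $1\le n<n+m\le N$. Subsampling turns $\mathscr P_{n+m}$ into $\mathscr P_n$ exactly, so their Le Cam distance is
$$\Delta_{n,m}=\inf_T\max_{K\in\Theta}\|TP_{n,K}-P_{n+m,K}\|.$$
The infimum is over Markov kernels between the two sample spaces, and $\|P-Q\|=\sup_A|P(A)-Q(A)|$.

Our first goal is the order of $\Delta_{n,m}$ as a function of $N$, $n$, $m$ and $d$. Our second goal is its exact limit when $m=1$ and the other three parameters are proportional.

For independent observations, the information in additional observations was studied by Le Cam (1974), Helgeland (1982) and Mammen (1986). The closest work is on *sample amplification*. Axelrod et al. (2020) showed that $n$ independent draws from an unknown law on $d$ points can be extended, with small constant error, by a number of draws of order $n/\sqrt d$ and no more. Axelrod et al. (2024) developed the subject in terms of the Le Cam distance. Feldman et al. (2026, Lemma 3.4) show that duplicating one random observation has error at most $\sqrt d/n$.

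We know of no corresponding results for finite populations. The independent case can be transferred through the bound of Stam (1978) on the relative entropy between hypergeometric and multinomial laws; see Harremoës and Matúš (2020) and Johnson et al. (2024) for refinements. For $m\le n\le N/4$, this bounds $\Delta_{n,m}$ by a multiple of $m\sqrt d/n+n\sqrt d/N$, which says nothing once $n\ge N/\sqrt d$.

Beyond that point the answer itself changes. With replacement, a category that has been observed can always occur again. Without replacement it may be exhausted, and then a single fabricated object makes the sample impossible. To avoid this, a kernel should enlarge only those categories that have been seen many times. That restriction distorts the counts, and the Le Cam distance is determined by the balance between the two errors.

Our kernels are weighted versions of the duplication kernel above. Our lower bounds compare Bayes risks under product priors, as in Brown and Zhang (1998) and Axelrod et al. (2024). They extend an idea of Axelrod et al. (2020), which is to check both the support of the output and its number of distinct values. The results are stated in Section 2 and proved in Section 3.

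**Remark 1.** The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless a dependence is indicated. We write $a\asymp b$ when $cb\le a\le Cb$. Inequalities between vectors are coordinatewise.

## 2. Results

Put
$$n_*=\min\{n,N-n\},\qquad \ell=1+\frac{\log d}{\log(2N/n)},\qquad f=\frac{n+1}{N+1},\qquad u=1-f,$$
and, for integers $j\ge0$,
$$\alpha_j=\Big(\frac dN\Big)^j,\qquad \beta_j=\sqrt{\frac{d^{\,j}}{n^{j+1}}}.$$

The upper bounds come from the kernel that adds one object to category $i$ with probability proportional to $(x_i-j+1)_+$.

**Theorem 1 (Upper bounds).** *Let $j\ge1$ be an integer.*

*(a) If $d(j-1)\le n/2$, then*
$$\Delta_{n,1}\le C\,\frac{df^j+\sqrt{d(1+ju)}}{nu}.$$

*(b) If $4j\max\{n,d\}\le N$ and $n\le Ad$, where $A\ge1$, then $\Delta_{n,1}\le C_{j,A}(\alpha_j+\beta_j)$.*

The next theorem shows that no kernel escapes the two errors described in the introduction.

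**Theorem 2 (Lower bounds).** *We have:*

*(a) $\Delta_{n,m}\ge(1-1/d)^{N-n}$.*

*(b) If $m\le\lceil n_*/2\rceil$, then*
$$\Delta_{n,m}\ge c\min\Big\{1,\ \frac m{n_*}\sqrt{\min\{d\ell,n_*\}}\Big\}.$$

*(c) If $m\le\lceil n_*/2\rceil$ and $12n\le d\le N$, then $\Delta_{n,m}\ge c_j\min\{1,m\alpha_j,m\beta_{j+1}\}$ for every $j\ge0$.*

Together these give our main result.

**Theorem 3 (Exact order of the Le Cam distance).** *Fix $\gamma\in(0,1)$, and assume that $9d\ell\le n_*$ or that $n\le N^{1-\gamma}$. Then, for all $1\le m\le N-n$,*
$$\Delta_{n,m}\asymp\min\{1,m\rho\},\qquad \rho=\frac{\sqrt{d\ell}}{n_*}+\inf_{j\ge1}\left\{\Big(\frac dN\Big)^j+\sqrt{\frac{d^{\,j}}{n^{j+1}}}\right\}.$$
*Under the first assumption, the infimum is zero and the constants are absolute. Under the second, the constants depend only on $\gamma$.*

For $n\le N/\sqrt d$ we have $\rho\asymp\sqrt d/n$, as with replacement. If instead $n/N$ is bounded away from zero and $9d\ell\le n_*$, then
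$$\Delta_{n,m}\asymp\min\Big\{1,\ \frac{m\sqrt{d\log d}}{\min\{n,N-n\}}\Big\}.$$

**Remark 2.** When $N-n$ is large, one of the two assumptions holds whenever $d\le(N-n)^{1-2\gamma}$, at any sampling fraction. If $d\ge c(N-n)$, then $\Delta_{n,m}$ is of order one by Theorem 2(a). We do not determine the order in the remaining range, where $n=N^{1-o(1)}$ and $n_*/(9\ell)<d=o(N-n)$.

When $n$, $d$ and $N$ are proportional, one further draw with replacement changes the experiment by $O(N^{-1/2})$. Without replacement, the change does not vanish.

**Theorem 4 (Limit in the proportional regime).** *Let $N\to\infty$ with $N/d\to\kappa\in(0,\infty)$ and $(N-n)/N\to\tau\in(0,1)$. Then $\Delta_{n,1}\to\theta_*$, where $\theta_*$ is the infimum of the numbers $\theta\in(0,1)$ for which all Taylor coefficients at $z=0$ of*
$$\frac{(\kappa-z)\,e^z}{1-\theta e^{\tau z}}$$
*are nonnegative. Moreover, $e^{-\kappa\tau}\le\theta_*\le(1+\tau)^{-\kappa}$.*

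We record two consequences of Theorems 1–3. The first places no restriction on the parameters.

**Corollary 1.** *Along any sequence of triples $(N,n,d)$, we have $\Delta_{n,1}\to0$ if and only if $d/n^2\to0$ and $d/(N-n)\to0$.*

**Corollary 2.** *Let $N\to\infty$ with $n\asymp N^a$ and $d\asymp N^b$, where $a,b\in(0,1)$. Then $\Delta_{n,m}\to0$ if and only if $m=o(N^{e(a,b)})$, where*
$$e(a,b)=\begin{cases}a-b/2,&a\ge b,\\[1mm] \displaystyle\max_{j\ge1}\ \min\Big\{j(1-b),\ \frac{a-j(b-a)}2\Big\},&a<b.\end{cases}$$
*This exponent is smaller than the exponent $a-b/2$ for sampling with replacement exactly when $1-b/2<a<b$.*

For example, $e(0.8,0.9)=0.25$, attained at $j=3$, whereas $a-b/2=0.35$. The optimal $j$ is unbounded as $(a,b)$ approaches $(1,1)$.

## 3. Proofs

### 3.1. Upper bounds

Fix $K\in\Theta$. Let $Y\sim P_{n+1,K}$, and let $B_i\sim\mathrm{Binomial}(K_i,f)$ be independent. Put $\lambda_i=fK_i$.

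For $w:\mathbb N_0\to[0,\infty)$, set $W(x)=\sum_iw(x_i)$. The kernel $T_w$ adds one to $x_i$ with probability $w(x_i)/W(x)$, and acts arbitrarily if $W(x)=0$. Define the Stein-type operator
$$\mathcal A_iw(y)=w(y)-\frac{u\,y\,w(y-1)}{f\,(K_i+1-y)},\qquad 0\le y\le K_i,$$
where the second term is zero at $y=0$. Set $G(Y)=\sum_i\mathcal A_iw(Y_i)$. For $1\le y\le K_i$, the coefficient of $w(y-1)$ is $\mathbb P(B_i=y-1)/\mathbb P(B_i=y)$. Hence
$$\mathbb E\,\mathcal A_iw(B_i)=w(K_i)f^{K_i}.\tag{1}$$

**Lemma 1.** *Suppose that $c_w=\sup_x\{w(x)-w(x+1)\}_+$ is finite. With the convention $0/0=1$,*
$$\|T_wP_{n,K}-P_{n+1,K}\|\le\mathbb E\,\frac{(G(Y)+c_w)_+}{W(Y)+c_w},$$
*and the ratio is at most one.*

*Proof.* Let $e_i$ be the $i$th unit vector. If $P_{n+1,K}(y)>0$, then
$$\frac{P_{n,K}(y-e_i)}{P_{n+1,K}(y)}=\frac{u\,y_i}{f(K_i+1-y_i)}.$$
Since $W(y-e_i)\le W(y)+c_w$, it follows that
$$\frac{T_wP_{n,K}(y)}{P_{n+1,K}(y)}\ge\frac{W(y)-G(y)}{W(y)+c_w}\ge0$$
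whenever $W(y)+c_w>0$. Now use $\|Q-P\|=\sum_y(P(y)-Q(y))_+$. ∎

For a function $\varphi$ on $\{0,\dots,K_i\}$, define
$$[\varphi]_i=\{\operatorname{Var}\varphi(B_i)\}^{1/2}+\mathbb E|\varphi(Y_i)-\mathbb E\varphi(B_i)|.$$
This seminorm vanishes on constants, and
$$[\varphi]_i\le2\{\mathbb E\varphi(B_i)^2\}^{1/2}+\mathbb E|\varphi(Y_i)|.\tag{2}$$

**Lemma 2.** *(i) For any functions $\varphi_1,\dots,\varphi_d$,*
$$\mathbb E\Big|\sum_i\{\varphi_i(Y_i)-\mathbb E\varphi_i(B_i)\}\Big|\le C\Big(\sum_i[\varphi_i]_i^2\Big)^{1/2}.$$

*(ii) If $K_i\le N/2$, then $[\varphi]_i^2\le C\,\mathbb E\varphi(B_i)^2$.*

*(iii) If $\varphi$ is $1$-Lipschitz, then $[\varphi]_i^2\le C\lambda_i$.*

*Proof.* The vector $Y$ has the law of $(B_i)$ conditioned on $\sum_iB_i=n+1$, and $n+1$ is a mode of $\mathrm{Binomial}(N,f)$. The largest atom of $\mathrm{Binomial}(M,f)$ has order $(1+Mfu)^{-1/2}$, with absolute constants.

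Consequently, if $\sum_{i\in I}K_i\le N/2$, the law of $(Y_i)_{i\in I}$ has density at most $C$ with respect to that of $(B_i)_{i\in I}$. This gives (ii). By Cauchy–Schwarz, it also gives (i) for a sum over such a set $I$.

The categories with $K_i\le N/2$ split into at most three such sets: the longest initial segment of total size at most $N/2$, the next category, and the rest. At most one category has $K_i>N/2$, and its contribution is at most $[\varphi_i]_i$. This proves (i).

For (iii), take $Y_i$ and $B_i$ independent. Then $[\varphi]_i\le\sqrt{\lambda_i}+\mathbb E|Y_i-B_i|$. Both variances are at most $2\lambda_i$, and the means differ by $\lambda_i/N\le\sqrt{\lambda_i}$. ∎

Let $w_j(x)=(x-j+1)_+$, so that $w_1(x)=x$.

**Lemma 3.** *(i) If $\lambda_i\le2$, then $\mathbb E\,w_j(B_i)^2+\mathbb E\{\mathcal A_iw_j(B_i)\}^2\le C_j\lambda_i^{j-1}$.*

*(ii) For every $i$ and every $j\ge1$, $[\mathcal A_iw_j+w_1/u]_i\le C\sqrt{1+ju}\,/u$.*

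*Proof.* Drop the index $i$. Write
$$R=K+1-y,\qquad z=y-f(K+1),\qquad v=fu(K+1),\qquad h_j(y)=\frac{uy(y-j)_+}{fR},$$
so that $\mathcal Aw_j=w_j-h_j$. Let $B'\sim\mathrm{Binomial}(K+2,f)$. Let $Y'$ count the marked objects in $n+1$ draws without replacement from $N+1$ objects, of which $K+1$ are marked. Comparing the probability mass functions, and using $R(R+1)\le2R^2$, gives
$$\frac{\mathbb P(B=y)}{R^2}\le\frac{2\,\mathbb P(B'=y)}{u^2(K+1)^2},\qquad \frac{\mathbb P(Y=y)}R=\frac{\mathbb P(Y'=y)}{u(K+1)},\qquad 0\le y\le K.\tag{3}$$

(i) We may assume $K\ge1$. Both $\mathbb P(B=y)$ and $\mathbb P(B'=y)$ are then at most $(3\lambda)^y/y!$. Hence $\mathbb Ew_j(B)^2\le C_j\lambda^j$, and by (3),
$$\mathbb Eh_j(B)^2\le2\lambda^{-2}\,\mathbb E\{B'^2(B'-j)_+^2\}\le C_j\lambda^{j-1}.$$

(ii) The function in question differs by a constant from $\mathcal Aw_j+z/u$. Since $fR-uy=-z$,
$$\mathcal Aw_j(y)+\frac zu=\mathbf 1_{\{y\ge j\}}+\xi(y),\qquad \xi(y)=\frac{z\,(u\min\{y,j\}-z)}{fuR}.$$
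In particular, $|\xi(y)|\le(z^2+u|z|\sqrt{jy})/(fuR)$. We bound the two terms of (2).

The variable $Y'$ has mean $f(K+1)=v/u$ and variance at most $v$. By (3) and Cauchy–Schwarz,
$$\mathbb E|\xi(Y)|\le\frac{v+u\sqrt{v\cdot jv/u}}{uv}=\frac{1+\sqrt{ju}}u.$$

For the second moment, suppose first that $v\ge1$. Under the law of $B'$, we have $\mathbb Ez^4\le Cv^2$. Since $y=z+v/u$, also $\mathbb E\,yz^2\le Cv^2/u$. So (3) gives
$$\mathbb E\xi(B)^2\le\frac{C(v^2+juv^2)}{u^2v^2}=\frac{C(1+ju)}{u^2}.$$

If $v<1$, then $\mathbb Ez^2\le2$ under the law of $B$, and it suffices to show that $\mathbb E\{\mathcal Aw_j(B)\}^2\le C/u^2$. We use $|\mathcal Aw_j|\le w_1+h_1$. When $f<1/2$, we have $\lambda<2$, and the estimates in (i) with $j=1$ apply. When $f\ge1/2$, we have $K<2/u$, so $w_1+h_1\le K+2uK^2\le10/u$. ∎

**Proof of Theorem 1.** Use $w=w_j$, for which $c_w=0$. Since $kf^{k-1}\le1/u$ for all $k\ge1$,
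$$\eta:=\sum_iw_j(K_i)f^{K_i}\le df^j/u.\tag{4}$$

(a) Here $W(Y)\ge n+1-d(j-1)\ge n/2$. Put $\varphi_i=\mathcal A_iw_j+w_1/u$. By (1) and the identity $\sum_i(Y_i-\lambda_i)=f$,
$$G(Y)=\sum_i\{\varphi_i(Y_i)-\mathbb E\varphi_i(B_i)\}+\eta-f/u.$$
Lemmas 2(i) and 3(ii) give $\mathbb E\,G(Y)_+\le\eta+C\sqrt{d(1+ju)}/u$. Now apply Lemma 1 and (4).

(b) Constants may depend on $j$ and $A$. Put $\nu=n/d$, $\mu_i=\mathbb Ew_j(B_i)$ and $\mu=\sum_i\mu_i$. Note that $f\le2n/N\le1/(2j)$. Call category $i$ *large* if $\lambda_i\ge\frac12\min\{\nu,1\}$. The hypotheses imply $K_i\ge j$ for large categories.

For a large category,
$$\mu_i\ge c\min\{\lambda_i,\lambda_i^j\}.\tag{5}$$
Indeed, $\mu_i\ge\lambda_i-j\ge\lambda_i/2$ if $\lambda_i\ge2j$. Otherwise $\mu_i\ge\mathbb P(B_i=j)\ge(\lambda_i/j)^je^{-4j}$.

We have $\sum_i\lambda_i\ge n$, and the categories that are not large contribute at most $n/2$ to this sum. So (5) yields
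$$\mu\ge c\,n\nu^{j-1}=c\,d\nu^j.\tag{6}$$

Put $V_i=[w_j]_i^2+[\mathcal A_iw_j]_i^2$. If $\lambda_i<1/2$, then $K_i\le N/2$, and Lemmas 2(ii) and 3(i) give $V_i\le C\lambda_i^{j-1}$. If $\lambda_i\ge1/2$, Lemmas 2(iii) and 3(ii) give $V_i\le C\lambda_i$.

Thus $V_i\le C\mu_i/\nu$ for large categories, by (5), and $V_i\le C\nu^{j-1}$ for the others. By (6), $\sum_iV_i\le C\mu/\nu$. Lemma 2(i) now gives
$$\mathbb E|W(Y)-\mu|+\mathbb E|G(Y)-\eta|\le C\sqrt{\mu/\nu}.$$
By Lemma 1, (4) and (6), the error of the kernel is at most
$$\mathbb P\{W(Y)<\mu/2\}+\frac2\mu\,\mathbb E\,G(Y)_+\le\frac C{\sqrt{\mu\nu}}+\frac{Cdf^j}\mu\le C(\beta_j+\alpha_j).\qquad∎$$

### 3.2. Lower bounds

Give $K$ a prior distribution, and let $X_t$ be the counts after $t$ successive draws. For any function $\Gamma$ with values in $[0,1]$, the definition of $\Delta_{n,m}$ implies
$$\Delta_{n,m}\ge\mathbb E\,\Gamma(K,X_{n+m})-\mathbb E\max_y\mathbb E\{\Gamma(K,y)\mid X_n\}.\tag{7}$$
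The maximum is over count vectors of total $n+m$. Each such vector exceeds $X_n$ in some coordinate. Taking $\Gamma=\mathbf 1_{\{y\le K\}}$ therefore gives
$$\Delta_{n,m}\ge\mathbb E\min_i\mathbb P(K_i=X_{n,i}\mid X_n).\tag{8}$$

For the finer bounds we use *block priors*. Form $D$ disjoint pairs of categories, called blocks. Block $b$ has a fixed total size $s_b$, and its division between its two categories is random, independently over blocks. Any remaining objects are placed in one further category.

Write $\bar x_b$ for the total of a vector $x$ over block $b$. The law of the process of block totals does not depend on the divisions. Since the likelihood factorizes, the divisions remain independent given $X_n$.

Let $J\ge1$ be an integer. We use two priors on a block of size $s$, each with an associated function $\phi$ and number $\varepsilon$.

* **Prior I.** The size $k$ of the first category is uniform on $\{0\le k\le s:\min\{k,s-k\}<J\}$. We take $\phi(x)=\min\{x,J\}$ and $1/\varepsilon=2J\max_{x<J}\binom sx$.
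* **Prior II.** Each object is assigned to one of the two categories by a fair coin. We take $\phi(x)=-\min\{s-x,J\}$ and $1/\varepsilon=2^J$.

Both have the following property.

> **(P)** If $\phi(\bar y_b)>\phi(\bar x_b)$, then, given $X_n=x$, the probability that $y\le K$ on block $b$ is at most $1-\varepsilon$.

For Prior I, label the two categories 1 and 2. The hypothesis forces $x_1+x_2<J$ and, say, $y_1>x_1$. The posterior weight of $k$ is proportional to $\binom k{x_1}\binom{s-k}{x_2}$. This is at most $\binom s{x_1}$ times the weight of $k=x_1$, and there are at most $2J$ values of $k$. So $K_1=x_1$ has posterior probability at least $\varepsilon$.

For Prior II, put $r=\min\{s-\bar x_b,J\}$. The hypothesis gives $s-\bar y_b<r$, so $y\le K$ confines $K_1$ to at most $r$ values. The unsampled objects of the block have independent fair labels. Conditionally on all but $r$ of these labels, $K_1$ is a translate of $\mathrm{Binomial}(r,1/2)$. It therefore avoids any given $r$ values with probability at least $2^{-r}\ge\varepsilon$.

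If the block sizes differ, let $\varepsilon$ be the smallest of the associated numbers. Put $L(x)=\sum_b\phi(\bar x_b)$ and $L_t=L(X_t)$. Then $L_{t+1}-L_t\in\{0,1\}$. Let $q_t$ be the conditional probability that this increment is one, given the block totals at time $t$.

**Lemma 4.** *Suppose that $\operatorname{Var}L_t\le\sigma^2$, $q_t\le q$ and $\mathbb Eq_t\ge q/16$ for $n\le t<n+m$. Then*
$$\Delta_{n,m}\ge c\min\Big\{1,\ \frac{mq}{\sigma+J/\varepsilon}\Big\}.$$

*Proof.* Put $\omega=6\sigma+J/\varepsilon\ge1$, and define
$$\psi(l)=\min\Big\{1,\exp\Big(\frac{l-\mathbb EL_n}\omega-3\Big)\Big\},\qquad \Gamma(K,y)=\mathbf 1_{\{y\le K\}}\,\psi(L(y)).$$
If $L(y)=L(x)+k$ with $k>0$, then $\phi$ has increased in at least $k/J$ blocks. By (P) and posterior independence,
$$\mathbb E\{\Gamma(K,y)\mid X_n=x\}\le e^{-\varepsilon k/J}e^{k/\omega}\psi(L(x))\le\psi(L(x)).$$
The final bound also holds if $k\le0$, since $\psi$ is nondecreasing. So (7) gives
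$$\Delta_{n,m}\ge\mathbb E\psi(L_{n+m})-\mathbb E\psi(L_n)=\sum_{t=n}^{n+m-1}\mathbb E\big[q_t\{\psi(L_t+1)-\psi(L_t)\}\big].$$

All terms are nonnegative. If $t-n\le\omega/q$, then $|\mathbb EL_t-\mathbb EL_n|\le\omega$. By Chebyshev's inequality, $|L_t-\mathbb EL_n|\le2\omega$ except with probability at most $1/36$. On this event the increment of $\psi$ is at least $e^{-5}/\omega$. Each such term is therefore at least $e^{-5}q/(32\omega)$, and there are at least $\min\{m,\omega/q\}$ of them. ∎

To bound $\operatorname{Var}L_t$, we use the negative association of multivariate hypergeometric vectors (Joag-Dev and Proschan, 1983). It implies that nondecreasing functions of different block totals have nonpositive covariance.

**Proof of Theorem 2.** (a) Assign the $N$ objects independently and uniformly to the $d$ categories. Then $\mathbb P(K_i=X_{n,i}\mid X_n)=(1-1/d)^{N-n}$ for every $i$, and (8) applies.

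In (b) and (c), the relevant times satisfy
$$n\le t\le 3n/2,\qquad N-t\ge(N-n)/2.\tag{9}$$

(b) Choose
$$D=\min\Big\{\Big\lfloor\frac{d-1}2\Big\rfloor,n_*\Big\},\qquad J=\max\Big\{1,\min\Big\{\Big\lfloor\frac{\ell-1}4\Big\rfloor,\Big\lfloor\frac{n_*}d\Big\rfloor\Big\}\Big\}.$$
Then $c\min\{d\ell,n_*\}\le DJ\le n_*$. If $J\ge2$, we also have $D\ge d/4$ and $(2N/n)^J\le d^{1/4}$.

Give every block the size $s=\lfloor JN/(2n_*)\rfloor$. Then $s\ge J$, $s\ge JN/(4n_*)$ and $Ds\le N$.

*Suppose that $n\le N/2$, and use Prior I.* Given that draw $t+1$ falls in a specified block, the expected number of earlier draws from that block is at most $ts/N\le3J/4$. By Markov's inequality, this number is below $J$ with probability at least $1/4$. Hence $\mathbb Eq_t\ge Ds/(4N)$, while $q_t\le Ds/(N-t)\le4Ds/N$.

We take $q=4Ds/N\ge DJ/n_*$. Negative association gives $\operatorname{Var}L_t\le Dts/N\le DJ$. Finally, $J/\varepsilon=2$ if $J=1$, and otherwise
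$$J/\varepsilon\le2J^2(es/J)^J\le C(2N/n)^J\le C\sqrt D.$$

*Suppose that $n>N/2$, and use Prior II.* A draw increases $L$ exactly when it leaves fewer than $J$ objects in its block. Thus $q_t\le DJ/(N-t)\le q:=2DJ/n_*$.

Given that draw $t+1$ falls in a specified block, the expected number of objects left there is at most $n_*s/N\le J/2$. Hence $\mathbb Eq_t\ge Ds/(2N)\ge q/16$. Also $\operatorname{Var}L_t\le D(N-t)s/N\le DJ$. Finally, $J/\varepsilon=2$ if $J=1$, and otherwise $J/\varepsilon\le4^J\le\sqrt d\le2\sqrt D$.

In both cases, Lemma 4 gives $\Delta_{n,m}\ge c\min\{1,m\sqrt{DJ}/n_*\}$.

(c) Put $\nu=n/d\le1/12$ and $J=j+1$. Divide all $N$ objects as evenly as possible into $D=\lfloor d/2\rfloor$ blocks, and use Prior I. Each block has size at most $4N/d$, so $J/\varepsilon\le C_j/\alpha_j$.

Each block total has mean at most $6\nu\le1/2$. The same Markov bound as before gives $\mathbb Eq_t\ge1/2$, and we take $q=1$.

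Since the blocks contain every object, $L_t=t-\sum_b(\bar X_{t,b}-J)_+$. We have
$$(x-J)_+^2\le\binom x{J+1}+2\binom x{J+2},\qquad \mathbb E\binom{\bar X_{t,b}}k\le\frac{(6\nu)^k}{k!}.$$
Negative association therefore gives $\operatorname{Var}L_t\le C_jd\nu^{j+2}=C_j/\beta_{j+1}^2$. Lemma 4 completes the proof. ∎

### 3.3. The exact order, the limit and the corollaries

**Proof of Theorem 3.** The distance $\Delta_{n,m}$ is nondecreasing in $m$, and $\lceil n_*/2\rceil\rho\ge1/2$. So we may assume $m\le\lceil n_*/2\rceil$. By the triangle inequality,
$$\Delta_{n,m}\le\sum_{t=n}^{n+m-1}\Delta_{t,1},$$
and these times satisfy (9).

*Case 1: $9d\ell\le n_*$.* Since $d<n$, the infimum in $\rho$ is zero. The lower bound is Theorem 2(b).

For the upper bound, put $f_t=(t+1)/(N+1)$ and $u_t=1-f_t$. By (9), $tu_t\ge n_*/6$. We claim that
$$d\log d\le t\log(1/f_t),\qquad \frac{u_t}{\log(1/f_t)}\le\frac9{\log(2N/n)}.\tag{10}$$
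If $n\le N/2$, then $t+1\le1.6n$ because $n\ge27$. So $\log(1/f_t)\ge\frac19\log(2N/n)$, which gives both claims. If $n>N/2$, they follow from $\log(1/f_t)\ge u_t$ and $d\log d\le d\ell\log4\le n_*/6$.

Take $j=\lceil\log d/(2\log(1/f_t))\rceil$. Then $df_t^j\le\sqrt d$. By (10), $d(j-1)\le t/2$ and $1+ju_t\le C\ell$. Theorem 1(a) gives $\Delta_{t,1}\le C\sqrt{d\ell}/n_*$, as required.

*Case 2: $n\le N^{1-\gamma}$ and $9d\ell>n_*$.* Constants now depend on $\gamma$. If $N$ is bounded in terms of $\gamma$, or if $d>N$, then both sides are of order one by Theorem 2(a).

Put $j_0=\lceil1/\gamma\rceil$. We may assume that $d\le N$ and $6j_0n\le N$. Then $n_*=n$, $\ell\le1+1/\gamma$ and $n\le Cd$. Let
$$\rho'=\min_{1\le j\le j_0}(\alpha_j+\beta_j).$$
If $4j_0d\le N$, Theorem 1(b) gives $\Delta_{t,1}\le C\rho'$. Otherwise $\rho'\ge c$, and the same bound is trivial. Hence $\Delta_{n,m}\le Cm\rho'$.

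If $d<12n$, then $\alpha_{j_0}\le C/N$ and $\beta_{j_0}\le C\beta_1$. Thus $\rho'\le C\beta_1$ and $\rho\asymp\beta_1=\sqrt d/n$. Theorem 2(b) gives the matching lower bound.

If $d\ge12n$, the sequence $\beta_j$ is increasing. Moreover,
$$\beta_{j_0}^2/\alpha_{j_0}=n^{-1}(N/n)^{j_0}\ge1,$$
so $\beta_{j_0}\ge\alpha_{j_0}$. Let $j\le j_0$ be the least positive integer with $\beta_j\ge\alpha_j$. Then $\beta_i\ge\beta_j\ge\rho'/2$ for all $i\ge j$. Together with $\beta_1\le\rho'$, this shows that $\rho\asymp\rho'$.

Also $\alpha_{j-1}\ge\rho'/2$ if $j\ge2$, while $\alpha_0=1$. Theorem 2(c), applied with $j-1$, gives $\Delta_{n,m}\ge c\min\{1,m\rho'\}$. ∎

**Proof of Theorem 4.** For $\theta\in(0,1)$, put
$$S_M=\sum_{i\ge0}\theta^i(1+i\tau)^M.$$
The coefficient of $z^M/M!$ in the theorem is $\kappa S_M-MS_{M-1}$. Call $\theta$ *admissible* if all these coefficients are nonnegative.

*Lower bound.* For $M\ge1$, define
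$$\pi(k)=\frac1{S_M}\binom Mk\sum_{i\ge0}\theta^i(i\tau)^{M-k},\qquad 0\le k\le M,$$
with $0^0=1$. This is a strictly positive probability vector with mean $MS_{M-1}/S_M$. By the binomial theorem,
$$\theta\sum_{k\ge x}\pi(k)\binom kx\tau^{k-x}=\frac1{S_M}\binom Mx\sum_{i\ge1}\theta^i(i\tau)^{M-x}\le\pi(x).\tag{11}$$
Summing over $x$ and using Jensen's inequality shows that the mean of $\pi$ is at most $\log(1/\theta)/\log(1+\tau)$. So $(1+\tau)^{-\kappa}$ is admissible, which proves the upper estimate on $\theta_*$.

Now let $0<\theta<\theta_*$. For some $M$, the mean of $\pi$ exceeds $\kappa$. Mix $\pi$ with the point mass at zero to obtain a strictly positive vector $\pi'$ with mean $\kappa$. The inequality between the outer terms of (11) also holds for $\pi'$.

Choose compositions in $\Theta$ with entries at most $M$ and empirical distribution tending to $\pi'$. To obtain the exact total $N$, first round the frequencies and then switch $o(d)$ entries between zero and one. Let $K$ be a uniformly random permutation of this composition.

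Let $Z_{k,x}$ count the categories with $K_i=k$ and $X_{n,i}=x$. Lemma 2(i), applied to indicators with $n-1$ in place of $n$, gives
$$Z_{k,x}/d\longrightarrow\pi'(k)\binom kx(1-\tau)^x\tau^{k-x}\quad\text{in probability}.$$
Given $X_n$, categories with the same observed count are exchangeable. So, for a category with $X_{n,i}=x$,
$$\mathbb P(K_i=x\mid X_n)=\mathbb E\Big(\frac{Z_{x,x}}{\sum_kZ_{k,x}}\ \Big|\ X_n\Big).$$
By (8), $\Delta_{n,1}$ is at least the expectation of the smallest of these ratios, taken over the counts $x$ that occur. By (11), each ratio has a limit of at least $\theta$. Hence $\liminf\Delta_{n,1}\ge\theta_*$.

*Upper bound.* Fix an admissible $\theta$ and a number $\kappa'>\kappa$. Put $p=1-\tau$ and
$$\chi(x)=\kappa'S_x-xS_{x-1}.$$
Then $\chi\ge\kappa'-\kappa$ and $\chi(0)\ge\kappa$. The binomial theorem gives
$$\chi(k)=\theta\sum_{x=0}^k\binom kx\tau^{k-x}\chi(x)+\kappa'-k.\tag{12}$$
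For a large fixed integer $j$, define
$$w(x)=\chi(x)p^{-x}\quad(x\le j),\qquad w(x)=w(j)\,x/j\quad(x>j).$$
We claim that, for $B\sim\mathrm{Binomial}(k,p)$ and every $k\ge0$,
$$w(k)p^k\le\theta\,\mathbb Ew(B)+\kappa'-k.\tag{13}$$
For $k\le j$, this is (12). For $k>j$, we have $w(k-1)\ge w(k)/2$. So, if $j$ is large,
$$\mathbb Ew(B)\ge k\tau p^{k-1}w(k-1)\ge\frac2\theta\,w(k)p^k.$$
Next choose $x_0$ such that $\chi(x)p^{-x}\ge4x/(\theta p)$ for all $x\ge x_0$. If $j\ge2x_0/p$, then $w(x)\ge4(x-x_0)/(\theta p)$ for all $x$. Hence $\mathbb Ew(B)\ge2k/\theta$ for $k>j$. Averaging the two lower bounds proves (13).

Return to the notation of Section 3.1, and put
$$\mu=\sum_i\mathbb Ew(B_i),\qquad \eta=\sum_iw(K_i)f^{K_i}\le\mu.$$
All the estimates that follow are uniform in $K\in\Theta$. Since $w$ is Lipschitz and $f\to p\in(0,1)$, replacing $f$ by $p$ changes $\mu$ and $\eta$ by $o(d)$. Summing (13), and applying Jensen's inequality for the second bound, gives
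$$\eta\le\theta\mu+d(\kappa'-\kappa)+o(d),\qquad \mu\ge w(0)\sum_iu^{K_i}\ge d\kappa\tau^\kappa-o(d).\tag{14}$$

The function $w$ is a multiple of $w_1$ plus a finitely supported function, and $\mathcal A_i$ maps the latter to a uniformly bounded function. Lemmas 2(iii) and 3(ii) thus give $[w]_i^2+[\mathcal A_iw]_i^2=O(1+K_i)$. By Lemma 2(i),
$$\mathbb E|W(Y)-\mu|+\mathbb E|G(Y)-\eta|=O(\sqrt d).$$
The ratio in Lemma 1 is bounded, so its expectation is $\eta/\mu+o(1)$. By (14),
$$\limsup\Delta_{n,1}\le\theta+\frac{\kappa'-\kappa}{\kappa\tau^\kappa}.$$
Let $\kappa'\downarrow\kappa$, and take the infimum over admissible $\theta$. This proves the convergence. The estimate $\theta_*\ge e^{-\kappa\tau}$ now follows from Theorem 2(a). ∎

**Proof of Corollary 1.** Theorem 1(a) with $j=1$ gives
$$\Delta_{n,1}\le C\Big(\frac{\sqrt d}n+\frac d{N-n}\Big),$$
which proves sufficiency.

Conversely, suppose that $\Delta_{n,1}\to0$. Theorem 2(a) gives $d/(N-n)\to0$. If $d/n^2$ were bounded away from zero along a subsequence, we would eventually have $n_*=n$ and $d\le N$ there. Apply Theorem 2(b) when $d<12n$, and Theorem 2(c) with $j=0$ otherwise. Either gives $\Delta_{n,1}\ge c\min\{1,\sqrt d/n\}$, a contradiction. ∎

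**Proof of Corollary 2.** Theorem 3 applies with any $\gamma\in(0,1-a)$, and $\ell$ is bounded. For fixed $j$,
$$\alpha_j\asymp N^{-j(1-b)},\qquad \beta_j\asymp N^{-(a-j(b-a))/2}.$$
If $a\ge b$, a large fixed $j$ shows that $\rho\asymp\sqrt d/n$. If $a<b$, the proof of Theorem 3 gives $\rho\asymp\rho'$, where $j_0$ may be taken as large as we wish. In both cases $\rho\asymp N^{-e(a,b)}$.

When $a<b$, the quantity $(a-j(b-a))/2$ is strictly decreasing in $j$ and equals $a-b/2$ at $j=1$. So $e(a,b)<a-b/2$ exactly when $a<b$ and $1-b<a-b/2$. ∎

## References

Axelrod, B., Garg, S., Han, Y., Sharan, V., & Valiant, G. 2024. On the statistical complexity of sample amplification. *Ann. Statist.*, **52**. arXiv:2201.04315.

Axelrod, B., Garg, S., Sharan, V., & Valiant, G. 2020. Sample amplification: increasing dataset size even when learning is impossible. *Proceedings of the 37th International Conference on Machine Learning*.

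Brown, L. D., & Zhang, C.-H. 1998. Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *Ann. Statist.*, **26**, 279–287.

Feldman, V., Kale, S., Majid, M., & Talwar, K. 2026. Data-dependent probability estimation via sample amplification. arXiv:2611.28399.

Harremoës, P., & Matúš, F. 2020. Bounds on the information divergence for hypergeometric distributions. *Kybernetika*, **56**, 1111–1132.

Helgeland, J. 1982. Additional observations and statistical information in the case of 1-parameter exponential distributions. *Z. Wahrsch. Verw. Gebiete*, **59**, 77–100.

Joag-Dev, K., & Proschan, F. 1983. Negative association of random variables, with applications. *Ann. Statist.*, **11**, 286–295.

Johnson, O., Gavalakis, L., & Kontoyiannis, I. 2024. Relative entropy bounds for sampling with and without replacement. arXiv:2404.06632.

Le Cam, L. 1974. On the information contained in additional observations. *Ann. Statist.*, **2**, 630–649.

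Mammen, E. 1986. The statistical information contained in additional observations. *Ann. Statist.*, **14**, 665–678.

Ouimet, F. 2021. On the Le Cam distance between multivariate hypergeometric and multivariate normal experiments. arXiv:2107.11565.

Stam, A. J. 1978. Distance between sampling with and without replacement. *Statist. Neerlandica*, **32**, 81–91.
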